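# Exact Finite Smoothing at Every Bandwidth for Support Vector Machines and Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite smoothing computes exact solutions of penalized support vector machines (SVM) and quantile regression from smoothed problems in which a few observations are treated exactly. Its existing guarantees require the bandwidth $\delta$ to lie below an unknown threshold, which is smaller than every nonzero absolute residual of the solution. We remove the threshold. Let $m(\delta)$ be the largest $k$ for which the $k$ smallest absolute residuals of the solution have mean below $\delta$. For every $\delta>0$ and every convex penalty, a deterministic algorithm reaches an exact solution after at most $m(\delta)+1$ smoothed problems, each with at most $m(\delta)$ unsmoothed losses. Black-box lower bounds match both counts exactly. Under quadratic growth, an accelerated variant finds the exact solution in as many data passes as the standard bound for a single $\delta$-smoothed problem, up to a logarithmic factor. None of these bounds involves the smallest nonzero residual.

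## 1. Introduction

Penalized SVM (Cortes & Vapnik, 1995) and quantile regression (Koenker & Bassett, 1978) are standard tools for data with many features. Both rest on a loss with a kink. The kink produces the margin points of an SVM and the interpolated points of a quantile fit, but it obstructs gradient and coordinate methods. Rounding it over an interval $[-\delta,\delta]$ makes those methods applicable, at the price of changing the estimator.

Finite smoothing undoes this change. The approach goes back to Madsen & Nielsen (1993) for $\ell_1$ regression, and was developed by Chen (2007) for quantile regression and by Wang & Zou (2022) for SVM. The closest work to ours is Tang, Zhang & Wang (2024), henceforth TZW. Their Theorem 2.3 recovers the exact sparse penalized solution from an equality-constrained smoothed problem whenever $\delta<\delta^\sharp$. The threshold $\delta^\sharp$ is at most half the smallest nonzero absolute residual, and it can be far smaller. Tang, Gu & Wang (2024) use the same threshold for kernel quantile regression. The smoothed loss has curvature $1/(2\delta)$, so one small residual is enough to confine these guarantees to badly conditioned problems.

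Several other lines of work exploit the fact that few observations lie near the kink. Preprocessing (Portnoy & Koenker, 1997) and safe screening (Wang et al., 2013) linearize the remaining losses. Johnson & Guestrin (2018) choose working sets that guarantee a prescribed decrease of the suboptimality gap; the size of their sets depends on the iterates. Shalev-Shwartz & Zhang (2013) analyze dual coordinate ascent through the number $N(\delta)$ of optimal residuals below $\delta$. They obtain linear convergence down to an error proportional to $\delta N(\delta)/n$, which is positive as soon as one point is interpolated. General quadratic programming gives a different route to exact solutions, with operation counts that depend on the constraint matrix (Cui et al., 2026).

This work shows that exact finite smoothing needs no threshold. We keep the original loss on a set of observations, in place of equality constraints, and select that set by a scoring rule. Theorem 2.3 proves exactness for every $\delta>0$. It bounds the size of the set and the number of smoothed problems in terms of the residuals of the solution alone, and it assumes neither uniqueness nor strong convexity. Theorem 2.4 shows that neither bound can be lowered, even by one, in the corresponding black-box model. Theorem 3.1 gives an explicit bound on the number of data passes. To our knowledge, these are the first finite smoothing guarantees that hold at every bandwidth while controlling the number of exactly treated observations.

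Section 2 develops the algorithm and the lower bounds, Section 3 gives the accelerated variant, and Section 4 concludes. Proofs are in the appendices.

## 2. Finite Smoothing Algorithm

We treat SVM and quantile regression together, and then specialize to quantile regression with random responses.

### 2.1. Motivation

For $\tau\in[0,1]$, let $\rho(r)=\frac12|r|+(\tau-\frac12)r$. Given residuals $r_i(\beta)=c_i-z_i^\top\beta$, we minimize
$$G(\beta)=\frac1n\sum_{i=1}^n\rho(r_i(\beta))+P(\beta). \tag{1}$$
The vector $\beta$ includes the intercept. SVM is the case $\tau=1$, $c_i=1$, $z_i=y_i(1,\mathbf x_i)$. Quantile regression is the case $c_i=y_i$, $z_i=(1,\mathbf x_i)$.

Throughout, $P$ is closed, proper and convex, and $G$ has bounded sublevel sets. The adaptive elastic net of TZW is one admissible penalty. Convex constraints are allowed, since $P$ may take the value $+\infty$. Fix any minimizer $\hat\beta$, and write $G^\star=G(\hat\beta)$, $\hat r_i=r_i(\hat\beta)$ and $S^\star=\{i:\hat r_i=0\}$.

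The smoothed hinge and check losses of TZW both equal $\rho(r)+(\delta-|r|)_+^2/(4\delta)$. Smoothing every loss outside a set $W$ gives the convex function
$$G_W^\delta(\beta)=G(\beta)+\frac1n\sum_{i\notin W}\frac{(\delta-|r_i(\beta)|)_+^2}{4\delta}. \tag{2}$$
TZW show that $\hat\beta$ solves
$$\min_\beta G_\emptyset^\delta(\beta)\quad\text{subject to}\quad r_i(\beta)=0,\ i\in S, \tag{3}$$
for an iteratively constructed set $S\subseteq S^\star$, provided that $\delta<\delta^\sharp=\min\{\delta_0/2,4\eta\}$. Here
$$\delta_0=\min_{i\notin S^\star}|\hat r_i|,\qquad \eta=\inf\{G(\beta)-G^\star:\|r(\beta)-\hat r\|_\infty\ge\delta_0/2\}.$$

The next proposition shows that no sharper analysis can carry formulation (3) beyond $\delta_0$. Its hypotheses hold for the standard SVM with $p\ge n$ features in general position.

**Proposition 2.1.** *Suppose that $z_1,\dots,z_n$ are linearly independent and $P$ is differentiable at $\hat\beta$. If $\delta>\delta_0$, then $\hat\beta$ does not solve (3) for any $S$. If $\hat\beta$ minimizes $G_W^\delta$, then $W$ contains every $i$ with $0<|\hat r_i|<\delta$.*

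We therefore work with (2). Both formulations use one multiplier per exactly treated observation. An equality constraint contributes $\sup_{v\in\mathbb R}vr_i$ to the objective, and an unsmoothed loss contributes $\max_{\tau-1\le v\le\tau}vr_i$. Taking $W=\{1,\dots,n\}$ is trivially exact. The task is to find a small exact $W$ in few steps, without knowing $\hat\beta$.

### 2.2. Exact Finite Smoothing Principle at Every Bandwidth

TZW add all observations whose current residual lies in $[-\delta,\delta]$. Above their threshold, this rule can select the whole sample when one observation would do.

For example, take $\tau=1$, $\delta\le\frac12$, $\beta\in\mathbb R$ and $P(\beta)=\beta/(4n)$. Let $r_1=-\beta$ and $r_i=2\beta/\delta-1$ for $i\ge2$. Then $\hat\beta=0$ and $\hat r=(0,-1,\dots,-1)$. The derivative of $G_\emptyset^\delta$ is negative at $\delta(1-\delta)/2$ and positive at $\delta/2$. Hence all $n$ residuals of the smoothed solution lie in the band.

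An individual smoothed residual may thus say little about its exact counterpart. Our key observation is that a certain weighted average is always reliable.

**Lemma 2.2.** *Let $\beta$ minimize $G_W^\delta$. Put $a_i=(\delta-|r_i(\beta)|)_+$ for $i\notin W$, and $a_i=0$ for $i\in W$. Then*
$$2n\delta\,\{G(\beta)-G^\star\}+\sum_ia_i|\hat r_i|\le\sum_ia_i|r_i(\beta)|. \tag{4}$$
*In particular, $\beta$ minimizes $G$ if $a=0$. Otherwise, $\sum_ia_i|\hat r_i|<\delta\sum_ia_i$.*

Algorithm 1 accumulates these weights as scores, and stops smoothing an observation when its score reaches one. The update is borrowed from the primal–dual covering algorithm of Bar-Yehuda & Even (1981). The idea of locating essential observations by weighting violators is due to Clarkson (1995).

**Algorithm 1** Finite smoothing at a fixed bandwidth $\delta$

1. Initialize $s=0\in\mathbb R^n$ and $W=\emptyset$.
2. Compute a minimizer $\beta$ of $G_W^\delta$ and the vector $a$ of Lemma 2.2.
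3. If $a=0$, return $\beta$.
4. Set $\gamma=\min\{(1-s_i)/a_i:a_i>0\}$. Update $s\leftarrow s+\gamma a$ and $W\leftarrow\{i:s_i=1\}$, and go to step 2.

Let $|\hat r|_{(1)}\le\dots\le|\hat r|_{(n)}$ be the ordered absolute residuals, and define
$$m(\delta)=\max\Big\{k:\frac1k\sum_{j=1}^k|\hat r|_{(j)}<\delta\Big\},\qquad N(\delta)=\#\{i:|\hat r_i|<\delta\},$$
with $\max\emptyset=0$. The following is our main result.

**Theorem 2.3.** *For every $\delta>0$, Algorithm 1 returns an exact minimizer of $G$ after solving at most $m(\delta)+1$ smoothed problems. Throughout the algorithm,*
$$|W|\le m(\delta)\le 2N(2\delta).$$

Thus a budget of $k<n$ unsmoothed losses permits any bandwidth up to the *mean* of the $k+1$ smallest absolute residuals. The earlier theory required a bandwidth below the *minimum* nonzero one. The quantity $\eta$ plays no role.

The earlier guarantee is a special case. Suppose that $\hat\beta$ is unique and $\delta<\delta^\sharp$. As in TZW, every iterate satisfies $G(\beta)\le G^\star+\delta/4<G^\star+\eta$, so only indices in $S^\star$ receive a score. The algorithm therefore ends with $W=S^\star$, and its output also solves (3) with $S=W$.

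We now show that both counts are optimal. A *black-box method* knows the data $(c_i,z_i)$ but has access to $P$ only through a solver. It submits a modified version of (1), receives a minimizer as the answer, and chooses its next query deterministically from the answers so far.

**Theorem 2.4.** *Fix $\delta>0$. In each part below, the instance has the hinge loss, a polyhedral convex penalty and a unique solution.*

*(a) Fix any $0\le u_1\le\dots\le u_n$. Consider a black-box method that queries $G_{W_1}^\delta,G_{W_2}^\delta,\dots$ with $W_1\subseteq W_2\subseteq\cdots$. There are an instance with $|\hat r|_{(j)}=u_j$ for all $j$, and valid answers, such that no answer minimizes $G$ while $|W_k|<m(\delta)$.*

*(b) Let $1\le d\le n/2$. Consider a black-box method whose queries replace the $n$ losses by arbitrary convex functions $\ell_i:\mathbb R\to\mathbb R$ with slopes in $[0,1]$, at least $d$ of them differentiable. There are an instance with $m(\delta)=|S^\star|=d$, and valid answers, such that none of the first $d$ answers minimizes $G$.*

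Part (a) identifies $m(\delta)$ as the exact worst-case size for set expansion methods, for every bandwidth and every list of residuals. Part (b) shows that $m(\delta)+1$ problems can be necessary even if the method changes the smoother, shrinks the bandwidth and drops observations from $W$.

### 2.3. Quantile Regression

For random responses, $m(\delta)$ can be bounded without any assumption on the design. The natural scale is $\mathbb E|S^\star|$, which serves as the degrees of freedom of a penalized quantile fit (Li & Zhu, 2008).

**Proposition 2.5.** *Fix the design and the penalty. Let $y_1,\dots,y_n$ be independent, with densities bounded by $\bar f$, and let $\hat\beta$ be the minimizer of least Euclidean norm. Choose $d\in[1,n]$ with $d\ge\mathbb E|S^\star|$, and put $\delta=d/(2n\bar f)$. Then*
$$\mathbb E\,m(\delta)\le6d,\qquad \mathbb E\sum_{i=1}^n\frac{\delta}{\max\{|\hat r_i|,\delta\}}\le d\Big(2+\log\frac nd\Big).$$

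To see the gain, fit unpenalized medians to $d$ groups of odd size $n/d\ge3$, with independent uniform responses on $[0,1]$. The law of uniform spacings gives $\Pr(\delta_0>t)=(1-2t)_+^n$. Moving one fitted median by $\delta_0/2$ shows that $\eta\le\delta_0/(4n)$. Hence $\mathbb E\delta_0<1/(2n)$ and $\mathbb E\delta^\sharp<1/(2n^2)$. Algorithm 1 can instead run at $\delta=d/(2n)$, with an expected number of unsmoothed losses at most $6|S^\star|$.

## 3. Accelerated Majorization Algorithm

Algorithm 1 calls a solver for problems on the full data. In this section we replace those calls by passes over the data and by problems on a few observations. Define the soft count
$$\nu_t(\beta)=\sum_{i=1}^n\frac{t}{\max\{|r_i(\beta)|,t\}}.$$
Besides $\delta$, the algorithm takes the following inputs.

- An integer $M$ with $\nu_\delta(\hat\beta)\le M\le n$. Put $D=M/(n\delta)$, which measures the density of residuals near zero.
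- A number $\sigma>0$ such that $\sum_{i\in B}(z_i^\top u)^2\le M\sigma^2\|u\|^2$ for all $u$ and all sets $B$ of size $M$. Both $\max_i\|z_i\|$ and $\|Z\|_{\rm op}/\sqrt M$ qualify, where $Z$ has rows $z_i^\top$.
- A starting point $\beta^{\rm in}$ and a finite number $\Delta\ge\max\{G(\beta^{\rm in})-G^\star,\,1/D\}$.
- A number $\mu>0$ such that
$$G(\beta)-G^\star\ge\tfrac\mu2\|\beta-\hat\beta\|^2\quad\text{whenever }G(\beta)\le G^\star+2\Delta. \tag{5}$$

Condition (5) holds if $P$ is $\mu$-strongly convex. For the lasso or elastic net with a free intercept, it holds for some $\mu>0$ whenever the solution is unique. This is because convex piecewise quadratic functions have quadratic growth on their sublevel sets (Li, 1995).

Set
$$\kappa=\frac{D\sigma^2}{\mu},\qquad \Lambda=21D\sigma^2,\qquad K=\lceil26\sqrt\kappa\,\rceil,\qquad J=\Big\lceil\log_4\frac{4n(1+\kappa)\Delta}{\delta}\Big\rceil.$$

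We use the smoother $\rho_t(r)=\frac12\sqrt{r^2+t^2}+(\tau-\frac12)r$. Each stage works on a mixture
$$F(\beta)=\frac1n\sum_{i=1}^n\big\{(1-\theta)\rho(r_i(\beta))+\theta\rho_t(r_i(\beta))\big\}+P(\beta). \tag{6}$$
At first $\theta=1$ and $t$ decreases, as in homotopy smoothing (Xu et al., 2016). Once $t$ reaches $\delta$ it stays there, and $\theta$ decreases instead. The excess $\theta(\rho_t-\rho)$ penalizes small residuals, which keeps the band sparsely populated along the whole trajectory.

Given a point $\bar\beta$, form the model $Q_{\bar\beta}$ from (6) as follows. Keep $P$ and the terms $(1-\theta)\rho(r_i)$ with $|r_i(\bar\beta)|\le\delta$. Replace every other loss term by its tangent at $\bar\beta$, and add $\frac\Lambda2\|\beta-\bar\beta\|^2$. This takes one pass over the data, since the tangents sum to a single affine function. When $\theta=1$, no observation is kept.

**Algorithm 2** Accelerated exact smoothing

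1. Initialize $\beta=\beta^{\rm in}$. Let $q_0=0$ and $q_{k+1}=(1+\sqrt{1+4q_k^2})/2$.
2. For $j=1,\dots,J$:
   - (a) Set $\varepsilon=2\Delta4^{-j}$, $t=\max\{\delta,\sqrt{\varepsilon/D}\}$, $\theta=\varepsilon/(Dt^2)$ and $\beta^{-1}=\beta^0=\beta$.
   - (b) For $k=0,\dots,K-1$, set $\bar\beta^k=\beta^k+\frac{q_k-1}{q_{k+1}}(\beta^k-\beta^{k-1})$ and $\beta^{k+1}=\operatorname{argmin}Q_{\bar\beta^k}$.
   - (c) Set $\beta=\beta^K$.
3. In $G$, replace each loss with $|r_i(\beta)|>\delta$ by its tangent at $\beta$. Return the minimizer of the resulting function.

**Theorem 3.1.** *For every $\delta>0$ and inputs as above, Algorithm 2 returns exactly $\hat\beta$ after $JK+1$ passes over the data. Each pass is followed by one convex problem that retains at most $41M$ observations. After stage $j$, we have $G(\beta)-G^\star\le2\Delta4^{-j}$.*

With $\sigma=\|Z\|_{\rm op}/\sqrt M$, we get $\kappa=\|Z\|_{\rm op}^2/(n\delta\mu)$. This is twice the usual condition number of the $\delta$-smoothed problem, so accelerated gradient descent has the same $\sqrt\kappa$ factor on that problem alone. At bandwidth $\delta^\sharp$, the factor would be $\sqrt{\delta/\delta^\sharp}$ times as large. With random responses, the number of passes has no explicit polynomial dependence on $n$.

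**Corollary 3.2.** *In the setting of Proposition 2.5, let $P$ be $\mu$-strongly convex and let $\|z_i\|\le R$ for all $i$. Fix $\alpha\in(0,1)$, and put $L=(2+\log(n/d))/\alpha$ and $\bar\kappa=L\bar fR^2/\mu$. With probability at least $1-\alpha$, Algorithm 2 finds the exact solution in*
$$O\big((1+\sqrt{\bar\kappa})\log(n(2+\bar\kappa))\big)$$
*passes, retaining $O(dL)$ observations at a time.*

**Implementation.** Algorithm 1 needs no input other than $\delta$. Algorithm 2 needs the bounds listed above, but its output can be certified without them. The function minimized in step 3 lies below $G$, and equals $G$ wherever the linearized residuals keep their signs. One further pass checks those signs. Theorem 3.1 assumes that the small problems are solved exactly; for the elastic net they are quadratic programs.

**Non-convex penalties.** TZW handle SCAD and MCP through a sequence of weighted $\ell_1$ problems. Theorem 2.3 applies to each problem in that sequence, and one bandwidth can serve for all of them.

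## 4. Conclusion and Discussion

We have shown that finite smoothing can be made exact at every bandwidth. The bandwidth determines only the cost: $m(\delta)$ unsmoothed losses and $m(\delta)+1$ smoothed problems. Both counts are optimal in the models of Theorem 2.4.

The lower bounds concern deterministic methods and use penalties constructed for the purpose. Whether the elastic net itself admits fewer rounds remains open. We do not claim that the pass count in Theorem 3.1 is optimal, and we have not evaluated the algorithms numerically.

## A. Technical Proofs

### A.1. Proof of Proposition 2.1

Let $0<|\hat r_i|<\delta$. Choose $u$ with $z_i^\top u=1$ and $z_j^\top u=0$ for $j\ne i$. The function $h\mapsto G(\hat\beta+hu)$ is differentiable at zero, and its derivative there vanishes.

Along this line, the only added term in (2) that can change is the $i$th, and it has nonzero derivative at $h=0$. Hence $\hat\beta$ does not minimize $G_W^\delta$ on the line when $i\notin W$. This proves the second claim.

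If $\delta>\delta_0$, such an index $i$ exists. If $\hat\beta$ is feasible for (3), then $i\notin S$ and the whole line is feasible. Taking $W=\emptyset$ proves the first claim. □

### A.2. Proof of Lemma 2.2

Let $\varphi(u)=(\delta-u)_+^2/(4\delta)$. Its derivative is $1/(2\delta)$-Lipschitz, so
$$\varphi(u')\le\varphi(u)+\varphi'(u)(u'-u)+(u'-u)^2/(4\delta). \tag{7}$$
Put $\alpha_i=a_i/(2\delta)\in[0,\frac12]$. Then $\alpha_i=-\varphi'(|r_i(\beta)|)$ for $i\notin W$. Define
$$\Phi(b)=G(b)-\frac1n\sum_i\alpha_i|r_i(b)|.$$
This function is convex, because $\rho(r)-\alpha_i|r|=(\frac12-\alpha_i)|r|+(\tau-\frac12)r$.

For $h\in(0,1]$, let $b_h=(1-h)\beta+h\hat\beta$. The optimality of $\beta$, inequality (7) and the convexity of $\Phi$ give, in turn,
$$0\le G_W^\delta(b_h)-G_W^\delta(\beta)\le\Phi(b_h)-\Phi(\beta)+Ch^2\le h\{\Phi(\hat\beta)-\Phi(\beta)\}+Ch^2,$$
where $C=\|\hat r-r(\beta)\|^2/(4n\delta)$. Divide by $h$ and let $h\downarrow0$. This yields $\Phi(\beta)\le\Phi(\hat\beta)$, which is (4).

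The remaining claims follow because $G(\beta)\ge G^\star$, and because $|r_i(\beta)|<\delta$ whenever $a_i>0$. □

### A.3. Proof of Theorem 2.3

Each $G_W^\delta$ is closed, proper and at least $G$, so it has a minimizer.

Step 4 keeps $s$ in $[0,1]^n$. It has $\gamma>0$, since $a_i>0$ implies $s_i<1$, and it adds at least one index to $W$. After any execution of step 4, the vector $s$ is a positive combination of nonzero vectors $a$. Lemma 2.2 therefore gives
$$\sum_is_i|\hat r_i|<\delta\sum_is_i.$$

Let $k=|W|$, so that $1\le k\le\sum_is_i$. The vector $s'=ks/\sum_is_i$ lies in $[0,1]^n$ and has sum $k$. Among all such vectors, $\sum_is_i'|\hat r_i|$ is least at the indicator of the $k$ smallest absolute residuals. Hence
$$\sum_{j=1}^k|\hat r|_{(j)}\le\sum_is_i'|\hat r_i|<k\delta,$$
and $|W|\le m(\delta)$.

Step 4 is thus executed at most $m(\delta)$ times. The algorithm stops after at most $m(\delta)+1$ solves, and its output minimizes $G$ by Lemma 2.2.

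Finally, if nonnegative numbers have mean below $\delta$, then more than half of them are below $2\delta$. This gives $m(\delta)\le2N(2\delta)$. □

### A.4. Proof of Theorem 2.4

Both parts use a resisting oracle, in the manner of Nemirovski & Yudin (1983). Take $\tau=1$ and $c_i=1$, and let $z_i$ be the $i$th unit vector of $\mathbb R^n$. Write $x=\beta-\mathbf 1=-r(\beta)$ and $P(\beta)=g(x)/n$, so that
$$nG=\sum_i(-x_i)_++g(x).$$
Each $g$ below is polyhedral and convex, with compact domain.

**Part (a).** We may assume that $m=m(\delta)\ge1$. Let $A=\{1,\dots,m\}$, and let $\bar u<\delta$ be the mean of $u_1,\dots,u_m$. By the maximality of $m$, we have $u_i\ge\delta$ for $i>m$. Fix $t\in(\bar u,\delta)$ and put $\alpha=(\delta-t)/(2\delta)$. For nonempty $B\subseteq A$, define
$$x_i^B=\begin{cases}t,&i\in B,\\ \bar u,&i\in A\setminus B,\\ u_i,&i\notin A.\end{cases}$$

Answer the query $W$ by $x^{A\setminus W}$ for as long as $A\not\subseteq W$. The sets $B=A\setminus W$ that occur form a finite chain $\mathcal C$. We can therefore assign $u_1,\dots,u_m$ to the coordinates in $A$ so that each $B\in\mathcal C$ receives the $|B|$ smallest values. Let $\hat x$ be this assignment, extended by $\hat x_i=u_i$ for $i\notin A$.

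Define
$$g(x)=\min\Big\{\alpha(t-\bar u)\sum_{B\in\mathcal C}\lambda_B|B|\ :\ x=\lambda_0\hat x+\sum_{B\in\mathcal C}\lambda_Bx^B\Big\},$$
where $\lambda$ ranges over probability vectors and $\min\emptyset=+\infty$. Then $g\ge0$, with equality only at $\hat x$. The hinge losses vanish on the domain of $g$. Hence $\hat x$ is the unique minimizer of $G$, and it has the prescribed residuals.

It remains to check the answers. For $B\in\mathcal C$, let $L_B(x)=\alpha\sum_{i\in B}(x_i-\bar u)$. The choice of $\hat x$ gives $L_B(\hat x)\le0$. For $B'\in\mathcal C$,
$$L_B(x^{B'})=\alpha(t-\bar u)|B\cap B'|\le\alpha(t-\bar u)|B'|.$$
Thus $g\ge L_B$ everywhere, and $g(x^B)=L_B(x^B)>0$. It follows that $\alpha\mathbf 1_B\in\partial g(x^B)$ and $x^B\ne\hat x$.

Now let $B=A\setminus W$, and consider the losses in $nG_W^\delta$ as functions of $x$ at the point $x^B$. For $i\in B$, the smoothed loss has derivative $-\alpha$. For $i\in A\setminus B$, the loss is unsmoothed and $x_i^B\ge0$, so zero is a subgradient. For $i\notin A$, we have $x_i^B\ge\delta$, so the derivative is zero whether or not the loss is smoothed. Hence $x^B$ minimizes $G_W^\delta$.

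Every answer given while $A\not\subseteq W$ is therefore valid and inexact. This includes all queries with $|W|<m$.

**Part (b).** Put $\Gamma=(d+1)\delta$. We take $g=f^*$, the conjugate of a finite polyhedral convex function $f$. A point $x$ minimizes $\sum_i\ell_i(-x_i)+f^*(x)$ if and only if some $v$ satisfies
$$v_i\in\partial\ell_i(-x_i)\ \text{ for all }i,\qquad x\in\partial f(v). \tag{8}$$
A minimizer always exists, and the slope condition gives $v\in[0,1]^n$.

After $k$ queries, we maintain a set $I_k$ of $k$ indices and a function
$$f_k(v)=h_k(v_{I_k})+\Gamma\sum_{i\notin I_k}v_i$$
with the following properties.

1. The function $h_k$ is finite, polyhedral and convex, with a unique minimizer $p^k\in(0,1)^{I_k}$.
2. For each $j\le k$, the answer $x^j$ satisfies (8) for the $j$th query, with $f=f_k$ and a vector $v^j$ such that $v^j_{I_k}\ne p^k$.

Start with $I_0=\emptyset$ and $h_0=0$. Given query $k+1\le d$, choose $i\notin I_k$ for which $\ell_i$ is differentiable. Then choose, in order:

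- $\epsilon>0$ with $h_k(v^j_{I_k})\ge h_k(p^k)+2\epsilon$ for all $j\le k$;
- $\xi\in(0,\min\{1,\epsilon/\Gamma\})$ with $\xi\ne\ell_i'(0)$;
- $w\in(0,\epsilon/n)$ with $\xi\notin\ell_i'([-w,w])$.

The last choice is possible because a differentiable convex function has a continuous derivative. Put $I_{k+1}=I_k\cup\{i\}$ and $p^{k+1}=(p^k,\xi)$, and define
$$h_{k+1}(v_{I_{k+1}})=\max\big\{h_k(v_{I_k})+\Gamma v_i,\ \ h_k(p^k)+\epsilon+w\|v_{I_{k+1}}-p^{k+1}\|_1\big\}.$$

At $p^{k+1}$ the second expression is strictly larger than the first. Hence $p^{k+1}$ is the unique minimizer of $h_{k+1}$, and $\partial h_{k+1}(p^{k+1})=[-w,w]^{I_{k+1}}$. This gives property 1.

At each earlier $v^j$, the first expression is at least $h_k(p^k)+2\epsilon$ and the second is smaller. Thus $f_{k+1}\ge f_k$ everywhere, with equality at $v^j$. Consequently $\partial f_k(v^j)\subseteq\partial f_{k+1}(v^j)$. Also $v^j_{I_{k+1}}\ne p^{k+1}$, since these vectors already differ on $I_k$. Property 2 therefore persists for $j\le k$.

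Answer the new query by a solution $(x^{k+1},v^{k+1})$ of (8) with $f=f_{k+1}$. If $v^{k+1}_{I_{k+1}}=p^{k+1}$, then $|x_i^{k+1}|\le w$ and $\xi=\ell_i'(-x_i^{k+1})$. This contradicts the choice of $w$, so the induction is complete.

Now set $g=f_d^*$. All $d$ answers are valid for this penalty. Let $\hat x$ equal $0$ on $I_d$ and $\Gamma$ elsewhere. Let $\hat v$ equal $p^d$ on $I_d$ and $0$ elsewhere. Then $\hat x\in\partial f_d(\hat v)$. Fenchel's inequality gives
$$nG\ge\sum_i\{(-x_i)_++\hat v_ix_i\}-f_d(\hat v)\ge-f_d(\hat v),$$
with equality throughout at $\hat x$. Equality forces $x_i=0$ on $I_d$, because $0<\hat v_i<1$ there. Finiteness of $g$ forces $x_i=\Gamma$ outside $I_d$. Thus $\hat x$ is the unique solution.

It has $d$ zero residuals, and its $d+1$ smallest absolute residuals have mean $\delta$. Hence $m(\delta)=d$. If some answer $x^j$ equaled $\hat x$, then (8) would give $0\in\partial h_d(v^j_{I_d})$. That would imply $v^j_{I_d}=p^d$, contrary to property 2. □

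## B. Iteration Complexity of the Accelerated Algorithm

We prove Theorem 3.1.

**Preliminary bounds.** For $w\in[0,1]^n$,
$$\sum_iw_i(z_i^\top u)^2\le\max\Big\{M,\sum_iw_i\Big\}\,\sigma^2\|u\|^2. \tag{9}$$
Indeed, by scaling $w$ down we may assume that $\sum_iw_i\le M$. The left side is then at most the sum of the $M$ largest values of $(z_i^\top u)^2$.

Let $E_t(\beta)=\frac1n\sum_i(\rho_t-\rho)(r_i(\beta))$, so that $F=G+\theta E_t$. We have
$$(\rho_t-\rho)(r)=\frac{t^2}{2(\sqrt{r^2+t^2}+|r|)},$$
and the denominator lies between $2\max\{|r|,t\}$ and $5\max\{|r|,t\}$. Hence
$$\frac{t\,\nu_t(\beta)}{5n}\le E_t(\beta)\le\frac{t\,\nu_t(\beta)}{2n}\le\frac t2. \tag{10}$$
For $t\ge\delta$, we have $\nu_t(\hat\beta)\le(t/\delta)\nu_\delta(\hat\beta)\le Dnt$. Since $\varepsilon=\theta Dt^2$, every stage satisfies
$$F(\hat\beta)\le G^\star+\varepsilon/2. \tag{11}$$

**One majorization step.** Fix a stage and suppose that $\nu_t(\bar\beta)\le41Dnt$. For $s\ge0$ and $S=\sqrt{r^2+s^2}>0$, the inequality of arithmetic and geometric means gives
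$$\sqrt{(r+h)^2+s^2}\le S+\frac{rh}{S}+\frac{h^2}{2S}.$$
This is the type of quadratic majorizer used by Hunter & Lange (2000).

Apply it with $s=t$ to the terms $\rho_t$, and with $s=0$ to the linearized terms $\rho$. The latter occur only when $\theta<1$. In that case $t=\delta$, and these terms have $|r_i(\bar\beta)|>t$. In both applications, therefore, $S\ge\max\{|r_i(\bar\beta)|,t\}$.

The total linearization error at a point $b$ is nonnegative by convexity. By (9) and $M\le Dnt$, it is at most
$$\frac1{4n}\sum_i\frac{(z_i^\top(b-\bar\beta))^2}{\max\{|r_i(\bar\beta)|,t\}}\le\frac{41}{4}D\sigma^2\|b-\bar\beta\|^2\le\frac\Lambda2\|b-\bar\beta\|^2.$$
Thus $F\le Q_{\bar\beta}\le F+\frac\Lambda2\|\cdot-\bar\beta\|^2$. Since $Q_{\bar\beta}$ is $\Lambda$-strongly convex, its minimizer $\beta^+$ satisfies
$$F(\beta^+)+\tfrac\Lambda2\|b-\beta^+\|^2\le F(b)+\tfrac\Lambda2\|b-\bar\beta\|^2\quad\text{for all }b. \tag{12}$$

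**The band stays small.** Suppose that a stage starts with $F(\beta^0)\le G^\star+4\varepsilon$. We show by induction on $k$ that
$$F(\beta^k)+\tfrac\Lambda2\|\beta^k-\beta^{k-1}\|^2\le G^\star+4\varepsilon, \tag{13}$$
and that $\nu_t(\bar\beta^k)\le41Dnt$. The energy in (13) is standard; see Chambolle & Dossal (2015).

Inequality (13) holds for $k=0$. Assume it for $k$. Because $G\ge G^\star$, it gives $\theta E_t(\beta^k)\le4\varepsilon$. By (10), $\nu_t(\beta^k)\le20Dnt$.

The momentum coefficient has absolute value at most one, so (13) also gives
$$\|\bar\beta^k-\beta^k\|^2\le8\varepsilon/\Lambda\le t^2/\sigma^2.$$
By the definition of $\sigma$, fewer than $M$ residuals change by more than $t$ between $\beta^k$ and $\bar\beta^k$. For every other index,
$$\max\{|r_i(\beta^k)|,t\}\le2\max\{|r_i(\bar\beta^k)|,t\}.$$
Hence $\nu_t(\bar\beta^k)\le M+2\nu_t(\beta^k)\le41Dnt$. Inequality (12) now applies, and taking $b=\beta^k$ proves (13) for $k+1$.

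Observations are retained only when $t=\delta$. Their number is then at most $\nu_\delta(\bar\beta^k)\le41Dn\delta=41M$.

**Progress within a stage.** We follow the telescoping argument of Beck & Teboulle (2009), with $\hat\beta$ as the comparison point. Let $\zeta^k=\beta^{k-1}+q_k(\beta^k-\beta^{k-1})$. In (12), take $b=(1-1/q_{k+1})\beta^k+\hat\beta/q_{k+1}$ and multiply by $q_{k+1}^2$. The convexity of $F$ and the identity $q_{k+1}^2-q_{k+1}=q_k^2$ show that
$$q_k^2\{F(\beta^k)-F(\hat\beta)\}+\tfrac\Lambda2\|\zeta^k-\hat\beta\|^2$$
is nonincreasing in $k$.

Since $G(\beta^0)-G^\star\le4\varepsilon\le2\Delta$, condition (5) gives $\|\beta^0-\hat\beta\|^2\le8\varepsilon/\mu$. Using $q_0=0$, $\zeta^0=\beta^0$ and $q_K\ge(K+1)/2$, we obtain
$$F(\beta^K)-F(\hat\beta)\le\frac{2\Lambda\|\beta^0-\hat\beta\|^2}{(K+1)^2}\le\frac{336\,\kappa\,\varepsilon}{(K+1)^2}\le\frac\varepsilon2.$$
Together with (11), this gives $F(\beta^K)\le G^\star+\varepsilon$.

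**Linking the stages.** Attach a subscript $j$ to the quantities of stage $j$, and extend their definitions to $j=0$. Since $\Delta\ge1/D\ge\delta$, we have $t_0=\sqrt{2\Delta/D}\le2\Delta$ and $\theta_0=1$. By (10),
$$F_0(\beta^{\rm in})\le G^\star+\Delta+t_0/2\le G^\star+\varepsilon_0.$$

Both $t_j$ and $\theta_j=\min\{1,\varepsilon_j/(D\delta^2)\}$ are nonincreasing, so $F_j\le F_{j-1}$ pointwise. Also $\varepsilon_{j-1}=4\varepsilon_j$. By induction, stage $j$ starts with $F_j(\beta)\le G^\star+4\varepsilon_j$ and ends with $F_j(\beta)\le G^\star+\varepsilon_j$. This proves the stated rate.

**Exactness.** The choice of $J$ gives $\varepsilon_J\le\delta/(2n(1+\kappa))\le D\delta^2$, so $t_J=\delta$. Let $\beta$ be the last iterate. From $\theta_JE_\delta(\beta)\le\varepsilon_J$ and (10), we get $\nu_\delta(\beta)\le5M$. Thus step 3 retains at most $5M$ observations.

By (5),
$$\|\beta-\hat\beta\|^2\le\frac{2\varepsilon_J}{\mu}\le\frac{\delta}{n\kappa\mu}=\frac{\delta^2}{M\sigma^2}.$$
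Inequality (9) now gives $|r_i(\beta)-\hat r_i|\le\delta$ for every $i$. Whenever $|r_i(\beta)|>\delta$, the residual $\hat r_i$ is therefore nonzero and has the sign of $r_i(\beta)$.

The convex function in step 3 thus coincides with $G$ in a neighborhood of $\hat\beta$. By (5), $\hat\beta$ is a strict local minimizer of that function, and hence its unique global minimizer. Steps 2 and 3 use $JK+1$ passes in total. □

## C. Proofs for Quantile Regression

### C.1. Proof of Proposition 2.5

Changing $y$ changes $G$ by a bounded function, so the sublevel sets are bounded for every $y$. The least-norm minimizer is measurable in $y$. Indeed, it is the pointwise limit, as $\epsilon\downarrow0$, of the minimizers of $G+\epsilon\|\cdot\|^2$, and these are continuous in $y$.

We use the classical fact that a quantile fit is unaffected by moving a response on one side of it (Koenker & Bassett, 1978). Fix all responses except $y_i$. Let $G^+$ be obtained from $G$ by replacing $\rho(r_i(\beta))$ with $-\tau z_i^\top\beta$. This function does not depend on $y_i$.

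Suppose that $\hat r_i>0$. Then $G-G^+$ is constant near $\hat\beta$. Hence $\hat\beta$ minimizes $G^+$, and the two sets of minimizers coincide near $\hat\beta$. So $\hat\beta$ minimizes the norm locally on the convex set $\operatorname{argmin}G^+$, and it is therefore the least-norm element $\beta^+$ of that set.

The event $0<\hat r_i\le t$ thus forces $y_i\in(z_i^\top\beta^+,z_i^\top\beta^++t]$, an interval determined by the other responses. Negative residuals are handled in the same way, with slope $\tau-1$. By independence,
$$\Pr(0<|\hat r_i|\le t)\le2\bar ft\qquad\text{for all }t>0.$$

Theorem 2.3 now gives
$$\mathbb E\,m(\delta)\le2\,\mathbb EN(2\delta)\le2(d+4n\bar f\delta)=6d.$$
For the second bound, the indices in $S^\star$ contribute at most $d$ in expectation. Since $2\bar f\delta=d/n$, the remaining indices contribute at most
$$\sum_i\int_0^1\Pr(0<|\hat r_i|\le\delta/s)\,ds\le n\int_0^1\min\Big\{1,\frac{d}{ns}\Big\}\,ds=d\Big(1+\log\frac nd\Big).\qquad\square$$

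### C.2. Proof of Corollary 3.2

Take $M=\min\{n,\lceil dL\rceil\}$ and $\sigma=R$. Proposition 2.5, Markov's inequality and the trivial bound $\nu_\delta\le n$ give $\nu_\delta(\hat\beta)\le M$ with probability at least $1-\alpha$. Moreover, $D=2\bar fM/d\le4\bar fL$, so $\kappa\le4\bar\kappa$.

Let $\beta^{\rm in}$ minimize $P$. The average loss is $R$-Lipschitz and $P$ is $\mu$-strongly convex. Therefore
$$G(\beta^{\rm in})-G^\star\le R\|\beta^{\rm in}-\hat\beta\|-\tfrac\mu2\|\beta^{\rm in}-\hat\beta\|^2\le\frac{R^2}{2\mu}=\frac{\kappa}{2D}.$$
Hence $\Delta=(1+\kappa)/D$ is admissible, and it gives $J=\lceil\log_4(4n^2(1+\kappa)^2/M)\rceil$. The result follows from Theorem 3.1. □
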